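# Finitely Ambiguous Normal Form: Impossible for Macro Grammars, Possible by Raising the Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A grammar is *finitely ambiguous* if each word has only finitely many derivations. The inside-outside algorithm of Kambe et al. for OI macro grammars secures this property by a syntactic restriction, and it was left open whether the restriction loses any languages. We show that it does, as does every other restriction that secures the property: there is an indexed language such that every OI macro grammar for it has infinitely many derivations of some word. The same language has no non-deleting OI macro grammar. We then show that finite ambiguity can always be achieved by raising the order. Every word grammar of order $k\ge1$, safe or unsafe, can be transformed to a finitely ambiguous (possibly unsafe) grammar of order at most $3k+6$ for the same language.

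**Keywords:** macro grammars, indexed languages, higher-order grammars, ambiguity, normal forms

## 1. Introduction

Every context-free language has a grammar in which each word has finitely many derivations, for example one in Chomsky normal form. For stochastic grammars, this property makes the probability of a word a polynomial in the rule probabilities. Kambe et al. (2021) extended the inside-outside algorithm to OI macro grammars (MGs) (Fischer, 1968), which generate the indexed languages (Aho, 1968). To keep the derivations of a word finite in number, they restricted the algorithm to *expansive* grammars. They left open whether every MG has an expansive equivalent (their Remark 6), and proposed higher-order grammars as the next target.

In this paper, we address the question behind theirs: is there *any* normal form that guarantees finitely many derivations per word? We obtain two results.

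- For MGs there is none. We give an indexed language for which every MG has infinitely many derivations of some word. Moreover, every MG for it has a rule that discards a parameter (Theorem 4).
- For higher-order grammars there is one, if the order may increase. Every language of order $k\ge1$ has a grammar of order at most $3k+6$ with finitely many derivations per word (Theorem 11).

Both results concern languages. We do not claim that the transformation preserves probability distributions.

The difficulty is that an MG can build a large argument and later use only part of it. Every word has *some* economical derivation, but a normal form must exclude *all* the arbitrarily wasteful ones. Copies of an argument are rewritten independently, so no copy knows which parts the others use.

Our key idea for the first result is a language of lookups in a hidden table. The layout of the entries forces any MG to store almost the whole table in arguments that can derive short words. A pumping argument shows that, with finitely many derivations per word, such arguments cannot hold that much information.

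For the second result, the new grammar first guesses a number $n$ and then limits all recursion by a tower of exponentials in $n$. It also checks a certificate that the output has length at least $n$, so only finitely many guesses can produce a given word. The main work is to find certificates that a grammar can check.

**Related Work.** Leguy (1981) showed that erasing rules cannot in general be removed from OI context-free *tree* grammars. That does not settle the question for words, where an equivalent grammar may use entirely different trees. Inaba and Maneth (2008) and Kobayashi et al. (2014) bound the intermediate data in some derivation of each word, in order to prove context-sensitivity.

Adams et al. (2013) asked whether an inherently ambiguous indexed language exists; Corollary 9 gives one in a much stronger sense. Their Lemma 2.3, on unambiguous grammars with one index symbol, is a precursor of our Lemma 5. Pumping of index strings goes back to Hayashi (1973).

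Our certificates adapt an idea of Parys (2017), whose type system estimates the size of a generated tree by flags and markers, losing one logarithm per order. He uses it to decide whether large trees exist. We need a certificate for each individual derivation, and formulate it on a variant of the traversals of Ong (2006). To our knowledge, both of our theorems are new.

**Structure of the Paper.** Section 2 introduces the notions for MGs and the table language. Section 3 proves the negative result, and Section 4 the positive one. Section 5 lists the questions that remain.

## 2. Macro Grammars and Finite Ambiguity

In this section, we recall MGs and fix terminology for their derivation trees. We allow the empty word $\epsilon$ in rules, which makes the negative result stronger. We write $\tilde x$ and $\tilde t$ for sequences of variables and terms.

**Definition 1 (Macro grammars)** *An MG consists of finite sets of terminals, of non-terminals with arities, and of rules $F(\tilde x)\to t$, together with a start symbol $S$ of arity $0$. The right-hand sides are given by*
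$$t::=\epsilon\mid a\mid x_i\mid t_1\cdot t_2\mid G(t_1,\dots,t_p).$$
*A rewriting step replaces the leftmost outermost subterm of the form $F(\tilde t)$ with $[\tilde t/\tilde x]t$, for a rule $F(\tilde x)\to t$. A* derivation *of a word $w$ is a sequence of rules that rewrites $S$ to $w$. The language $\mathcal L(\mathcal G)$ of an MG $\mathcal G$ is the set of words that have a derivation.*

**Definition 2 (Finitely ambiguous and non-deleting grammars)** *A grammar is* finitely ambiguous *if every word has finitely many derivations; no uniform bound is required. An MG is* non-deleting *if in every rule $F(\tilde x)\to t$, every variable of $\tilde x$ occurs in $t$.*

**Remark 3** *Expansive grammars are non-deleting by definition. They are also finitely ambiguous (Kambe et al., 2021, Definition 4 and Lemma 5). We need no other facts about them.*

**Example 1** A *table* is a sequence $v_0,\dots,v_n\in\{0,1\}^*$ with $n\ge0$. Its *entries* are the words
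$$B_i=\mathtt a^i\langle v_i\rangle\mathtt a^{n-i}\qquad(0\le i\le n).$$
Let $L_{\rm tab}$ consist of the words $B_{i_1}\#B_{i_2}\#\cdots\#B_{i_m}$, where $m\ge2$ is even and all the entries come from one table. It is generated by the following MG, which does not use $\epsilon$.
$$
\begin{aligned}
S&\to I(\langle\,)\\
I(z)&\to I(z\cdot0)\mid I(z\cdot1)\mid T(\langle\,,\ z\cdot\rangle)\\
T(p,y)&\to V(\mathtt a\cdot p,\ y\cdot\mathtt a,\ \mathtt a\cdot p)\mid \mathit{Out}(y)\\
V(p,y,z)&\to V(p,y,z\cdot0)\mid V(p,y,z\cdot1)\mid T(p,\ \mathit{Or}(y,\ z\cdot\rangle))\\
\mathit{Or}(y,z)&\to y\mid z\\
\mathit{Out}(y)&\to y\cdot\#\cdot y\mid y\cdot\#\cdot y\cdot\#\cdot \mathit{Out}(y)
\end{aligned}
$$
Indeed, at the $(n+1)$-th call of $T$, we have $p=\mathtt a^n\langle$, and $y$ derives exactly the entries of an arbitrarily chosen table $v_0,\dots,v_n$. The word $\langle\rangle\mathtt a\#\langle\rangle\mathtt a$ has infinitely many derivations, one for each $v_1$. □

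An MG is in *standard form* (a variant of Fischer's) if each rule has one of two shapes:

- a *word rule* $F(\tilde x)\to\alpha$, where $\alpha$ is a word over terminals and variables;
- a *call rule* $F(\tilde x)\to G(H_1(\tilde y_1),\dots,H_p(\tilde y_p))$, where each $\tilde y_i$ lists distinct variables of $\tilde x$.

To obtain this form, express concatenation by a new non-terminal with the single rule $\mathit{Cat}(x,y)\to x\cdot y$. Then name each proper subterm of a right-hand side by a new non-terminal with a single rule, whose parameters are the variables of that subterm. This preserves the number of derivations of each word and the property of being non-deleting. Henceforth MGs are in standard form, and $K$ denotes the maximum arity.

We define *derivation trees* as follows. The tree of a terminal or a variable is a leaf. A tree of $F(\tilde t)$ has as its root an *inner node*, labelled with $F(\tilde t)$ and carrying a rule for $F$.

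- For a call rule, the root has one subtree, a tree of the instantiated right-hand side.
- For a word rule, it has one subtree for each letter of $\alpha$: a leaf for a terminal, and a tree of $t_j$ for $x_j$.

The *yield* of a node is the word formed by the terminals and variables at the leaves below it. We write $\mathcal L(t)$ for the set of yields of trees of $t$. Derivations correspond one-to-one to trees of $S$. We write $t\rightsquigarrow\alpha\,t'\beta$ if $t$ has a partial tree with one unexpanded node, labelled $t'$, and with the words $\alpha$ and $\beta$ to its left and right.

Let $u$ be a node labelled $F(\tilde t)$. Its subtree arises from a unique tree of $F(\tilde x)$ by substituting $\tilde t$ in the labels and grafting a tree of $t_j$ at each leaf $x_j$. We use the following terms.

- The *template* of $u$ is the yield of this tree of $F(\tilde x)$, and $\mathit{up}(u)$ is the set of its inner nodes.
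- The roots of the grafted trees are the *uses* of $u$. Those grafted at $x_j$ are uses *of argument $j$*.
- If $u$ carries a call rule and has the child $u'$, the *successors* of $u$ are $u'$ and the uses of $u'$.

In the last case, $\mathit{up}(u)$ is the disjoint union of $\{u\}$ and the sets $\mathit{up}(v)$ for the successors $v$. The uses of $u$ are then exactly the uses of the uses of $u'$.

A *chain* is a sequence $u_0,\dots,u_d$ in a tree of $S$, where $u_0$ is the root and each $u_{h+1}$ is a successor of $u_h$. It remains a chain if the subtree at $u_d$ is replaced by another tree of the same term.

**Example 2** Consider the rules $F(x)\to G(H(x))$, $G(y)\to y\cdot y$ and $H(x)\to\mathtt a\cdot x\mid\mathtt b$. A node $u$ labelled $F(t)$ has three successors: its child $G(H(t))$ and two nodes $H(t)$. If these two carry the first and the second rule for $H$ respectively, then $u$ has the template $\mathtt ax\mathtt b$ and one use. □

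## 3. No Finitely Ambiguous Normal Form for Macro Grammars

This section proves the following theorem.

**Theorem 4** *No finitely ambiguous MG generates $L_{\rm tab}$, and no non-deleting MG generates $L_{\rm tab}$.*

We first show that, in both kinds of grammars, arguments that derive words of length $N$ hold only $O(N)$ bits, in a suitable sense. We then show that a grammar for $L_{\rm tab}$ needs more. All constants depend only on the grammar.

For $N\ge1$, call a node *$N$-small* if its yield is non-empty, at most $N$ terminals of the generated word lie outside its yield, and each of its uses has a yield of length at most $N$.

**Lemma 5** *In a finitely ambiguous MG, a chain ending at an $N$-small node has length $O(N)$. Consequently, only $2^{O(N)}$ terms occur as labels of the last nodes of such chains.*

**Proof** The label of a successor is determined by the label of its predecessor, a rule, and one of at most $K+1$ choices. So the second claim follows from the first. Let $u_0,\dots,u_d$ be a chain with $u_d$ being $N$-small.

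*Shortening the word.* For each non-terminal $F$ and each set of letters, fix a word of $\mathcal L(F(\tilde x))$ in which exactly those letters occur, if there is one. Replace the template of $u_d$ with the fixed word that has the same letters. At each $x_j$, graft a copy of an original use of argument $j$ with a longest yield. The yield of $u_d$ is still non-empty, and the whole tree now yields a word $w$ with $|w|=O(N)$. We work in this tree.

Call a node *active* if it has a terminal child, or two children with non-empty yields. There are at most $2|w|$ active nodes. Let $r$ be a constant to be chosen below, and suppose that $d\ge(2|w|+1)r$. The sets $\mathit{up}(u_h)$ decrease with $h$. Hence there is an interval $J$ of $r$ indices such that $\mathit{up}(u_h)\setminus\mathit{up}(u_{h'})$ has no active node for any $h<h'$ in $J$.

*Describing an inactive part.* Let $E_h$ be the set of $j$ such that some use of argument $j$ of $u_h$ has empty yield. An *$E_h$-word* is a word over $\{x_j\mid j\in E_h\}$.

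Fix $h<h'$ in $J$. Let $u_h$ be labelled $F(\tilde t)$, and let $G(\tilde s)$ be the label of $u_{h'}$ in the underlying tree of $F(\tilde x)$. The nodes from $u_h$ down to the parent of $u_{h'}$ are inactive, and $u_{h'}$ has a non-empty yield. Thus $u_h$ and $u_{h'}$ have the same yield, and
$$F(\tilde x)\rightsquigarrow\alpha\,G(\tilde s)\,\beta\quad\text{for some $E_h$-words }\alpha,\beta.\tag{1}$$

Let $z$ be a use of argument $i$ of $u_{h'}$. Its subtree is a tree of $s_i$, all of whose inner nodes are inactive, with uses of $u_h$ grafted on. Hence this tree of $s_i$ has no terminal leaf, and at most one grafted use has a non-empty yield. There are two cases.

(a) If $z$ has empty yield, then $\mathcal L(s_i)$ contains an $E_h$-word.

(b) Otherwise exactly one grafted use has a non-empty yield, equal to that of $z$. If it is a use of argument $j$, then $\mathcal L(s_i)$ contains $\alpha'x_j\beta'$ for some $E_h$-words $\alpha',\beta'$.

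Let $R_{hh'}$ be the set of pairs $(i,j)$ that arise in (b). Let $h<h'<h''$ be in $J$. By the uniqueness in (b), for every $(i,j)\in R_{hh''}$ there is an $i'$ with $(i,i')\in R_{h'h''}$ and $(i',j)\in R_{hh'}$.

*Pumping.* Colour each pair $h<h'$ in $J$ by the head non-terminals of $u_h$ and $u_{h'}$, the sets $E_h$ and $E_{h'}$, and the relation $R_{hh'}$. By Ramsey's theorem, we can choose $r$ so that some triangle is monochromatic. For its first two indices $h<h'$ we then have, in the notation above,
$$G=F,\qquad E_h=E_{h'}=:E,\qquad R\subseteq R^2\ \text{ for }R:=R_{hh'}.$$
In particular, $R\subseteq R^m$ for all $m\ge1$.

Define $\tilde t^{\,0}=\tilde t$ and $\tilde t^{\,m+1}=[\tilde t^{\,m}/\tilde x]\tilde s$. By (a) and induction, $\epsilon\in\mathcal L(t_j^m)$ for all $j\in E$ and all $m$. By (b), $\mathcal L(t_j^m)\subseteq\mathcal L(t_i^{m+1})$ whenever $(i,j)\in R$. Therefore $\mathcal L(t_j)\subseteq\mathcal L(t_i^m)$ for all $(i,j)\in R$ and $m\ge1$.

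It follows that $\mathcal L(t_i^m)$ contains the yield of every use of argument $i$ of $u_{h'}$. So $F(\tilde t^{\,m})$ derives the yield of $u_{h'}$, which is that of $u_h$. Applying (1) $m$ times gives $F(\tilde t)\rightsquigarrow F(\tilde t^{\,m})$ by a partial tree with at least $m$ nodes. Thus $w$ has arbitrarily large derivation trees, a contradiction. ∎

For a closed term $t$, let $\mathcal L^\circ(t)$ be the set of words in $\mathcal L(t)$ with the fewest occurrences of $\#$.

**Lemma 6** *In a non-deleting MG, only $2^{O(N)}$ languages of the form $\mathcal L^\circ(t)$ consist of words of length at most $N$.*

**Proof** Let $t=H(\tilde t)$ with $\mathcal L^\circ(t)$ finite and non-empty, and write $\mu(t)$ for the greatest length of a word in $\mathcal L^\circ(t)$. A word of $\mathcal L^\circ(t)$ is obtained from a word $\gamma\in\mathcal L(H(\tilde x))$ by replacing each occurrence of each $x_i$ with a word of $\mathcal L^\circ(t_i)$. All such replacements in one $\gamma$ give the same number of $\#$'s. So $\mathcal L^\circ(t)$ consists of all the replacements in those $\gamma$ that minimize this number. In particular, $H$ induces an operation that computes $\mathcal L^\circ(t)$ from the languages $\mathcal L^\circ(t_i)$.

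Every $\gamma$ contains every variable, because the grammar is non-deleting. Hence $\mu(t)\ge\sum_i\mu(t_i)$. Suppose that $\mu(t)=\mu(t_i)>0$ for some $i$. Then each minimizing $\gamma$ has exactly one $x_i$ and no terminal, and $\mathcal L^\circ(t_j)=\{\epsilon\}$ for $j\ne i$. So $\mathcal L^\circ(t)=\mathcal L^\circ(t_i)$ in this case.

We show by induction on $t$ that, if $\mu(t)>0$, then $\mathcal L^\circ(t)$ is the value of an expression built from the constant $\{\epsilon\}$ and at most $2\mu(t)-1$ operations. In the case just discussed, take the expression for $t_i$. Otherwise apply $H$ to the expressions for the $t_i$. This uses at most
$$1+\sum_{i:\ \mu(t_i)>0}(2\mu(t_i)-1)\le2\mu(t)-1$$
operations, since either the sum has at least two terms or $\sum_i\mu(t_i)<\mu(t)$. There are $2^{O(N)}$ expressions with at most $2N$ operations. ∎

Now fix any MG for $L_{\rm tab}$. Take a table with $n\ge1$ whose words $v_0,\dots,v_n$ are distinct and have the same length $\ell$. Put
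$$W=B_0\#\cdots\#B_n\#B_0\#\cdots\#B_n,\qquad N=2(n+\ell+2)+1,$$
and fix a derivation tree of $W$. The *blocks* of a word are the parts into which the $\#$'s cut it. We write $\mathit{tail}(y)$ for the number of $\mathtt a$'s in the last block of $y$.

**Lemma 7** *Suppose that a node labelled $t$ has a yield $y$ with at most one $\#$. Then $y\in\mathcal L^\circ(t)$. Moreover, every $y'\in\mathcal L^\circ(t)$ satisfies $|y'|\le N$ and $\mathit{tail}(y')=\mathit{tail}(y)$, and each factor $\langle v\rangle$ of $y'$ with $v\in\{0,1\}^*$ has $v\in\{v_0,\dots,v_n\}$.*

**Proof** Replacing $y$ with any $y'\in\mathcal L(t)$ gives a word $W'\in L_{\rm tab}$. At most two adjacent blocks of $W$ are affected, so each $B_i$ is still a block of $W'$. Hence every block of $W'$ is one of $B_0,\dots,B_n$.

Both $W$ and $W'$ have an even number of blocks. So the numbers of $\#$'s in $y$ and $y'$ have the same parity, which shows that $y\in\mathcal L^\circ(t)$. If also $y'\in\mathcal L^\circ(t)$, these numbers are equal, and $y'$ lies within two adjacent blocks of $W'$. This gives the claims on its length and its factors. The block in which $y'$ ends has exactly $n$ letters $\mathtt a$, which gives $\mathit{tail}(y')=\mathit{tail}(y)$. ∎

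For a node $u$ labelled $F(\tilde t)$, let $\mathit{Val}(u)$ be the set of $v\in\{0,1\}^*$ such that $\langle v\rangle$ is a factor of a word in $\mathcal L^\circ(t_j)$, for some argument $j$ that has a use.

**Lemma 8** *There is a constant $D$ such that, for all sufficiently large $n$ and every $\ell$, table and tree as above, some chain ends at a node $u$ with the following properties.*

*(i) The node $u$ is $N$-small, and each of its uses yields at most one $\#$.*

*(ii) $\mathit{Val}(u)$ is a subset of $\{v_0,\dots,v_n\}$ with at least $n+1-D$ elements.*

**Proof** Call a node *early* if its yield contains all the $\#$'s of $W$ and each of its uses yields at most one $\#$. The root is early. Starting there, move to an early successor as long as possible. Let $u$, labelled $F(\tilde t)$, be the last node reached. Property (i) is immediate, and Lemma 7 gives the inclusion in (ii). It remains to bound the number of missing words.

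If $u$ carried a word rule $F(\tilde x)\to\alpha$, its yield would contain at most $|\alpha|$ letters $\#$. For large $n$ it therefore carries a call rule. Its child is not early, so some use $z$ of the child yields at least two $\#$'s. This $z$ is a successor of $u$, so it is not early either. Since the uses of $z$ are uses of $u$, some $\#$ must lie outside the yield of $z$. We conclude:

(∗) One block of $W$, with its delimiting $\#$'s, lies inside the yield of $z$. Another block, with its delimiting $\#$, lies outside that yield.

Let $H(\tilde y)$ be the label of $z$ in the tree of $F(\tilde x)$. The template of $u$ is $\alpha\gamma\beta$, where $F(\tilde x)\rightsquigarrow\alpha H(\tilde y)\beta$ and $\gamma\in\mathcal L(H(\tilde y))$. Let $Y$ be the set of letters of this template. Let $\theta$ be a homomorphism that fixes terminals and sends each $x_j\in Y$ to the yield of a use of argument $j$. Put
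$$Y_\#=\{c\in Y\mid\theta(c)\text{ contains }\#\},\qquad Y_{\mathtt a}=\{c\in Y\setminus Y_\#\mid\theta(c)\text{ contains }\mathtt a\}.$$
The *width* of a word over $Y$ is the greatest number of occurrences of letters from $Y_{\mathtt a}$ in a factor that avoids $Y_\#$.

Consider any $\gamma'\in\mathcal L(H(\tilde y))\cap Y^*$. Replacing the yield of $z$ with $\theta(\gamma')$ gives a word of $L_{\rm tab}$. By (∗) this word retains a block of $W$, so all its blocks have $n$ letters $\mathtt a$. Hence $\gamma'$ has width at most $n$.

Next consider any $\alpha',\beta'\in Y^*$ with $F(\tilde x)\rightsquigarrow\alpha'H(\tilde y)\beta'$. We may replace the yield of $u$ with the yield of $z$ surrounded by $\theta(\alpha')$ and $\theta(\beta')$. Again a block is retained, so $\alpha'$ and $\beta'$ have width at most $n$.

The supremum of the widths of all these $\gamma',\alpha',\beta'$ is thus finite. However, it is determined by $F$, $H(\tilde y)$, $Y$, $Y_\#$ and $Y_{\mathtt a}$ alone, and there are only finitely many choices for these data. Let $\omega$ be the largest finite supremum over all choices. Then $\omega$ depends only on the grammar, and the template of $u$ has width at most $3\omega$.

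The letters of the template cut the yield of $u$ into consecutive pieces. Call a prefix of $W$ a *seam* if it ends at a boundary of a piece. By Lemma 7, the piece for a letter $c$ has the same number of $\#$'s and the same tail as $\theta(c)$. So the tail of a seam is a sum of the following terms:

- either the tail of the part of $W$ to the left of $u$, or $\mathit{tail}(\theta(c))$ for one $c\in Y_\#$;
- at most $3\omega$ numbers $\mathit{tail}(\theta(c))$ with $c\in Y_{\mathtt a}$.

Since $|Y|\le K+6$, seams have at most $D=(K+7)^{3\omega+1}$ different tails.

Each $B_i$ has an occurrence that is neither the first nor the last block of $W$, and this occurrence lies in the yield of $u$. If a seam ends strictly inside its factor $\langle v_i\rangle$, that seam has tail $i$. This can happen for at most $D$ indices $i$. For every other $i$, the factor lies in the yield of a single use, so $v_i\in\mathit{Val}(u)$. ∎

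**Proof of Theorem 4** Suppose that a finitely ambiguous or non-deleting MG generates $L_{\rm tab}$. For each $(n+1)$-element subset of $\{0,1\}^\ell$, list it as a table and take the node $u$ of Lemma 8.

The set $\mathit{Val}(u)$ takes at most $2^{cN}$ values, for a constant $c$. In the finitely ambiguous case, it is determined by the label of $u$ and the set of arguments that have a use, so Lemma 5 applies. In the non-deleting case, it is determined by at most $K$ languages $\mathcal L^\circ(t_j)$, so Lemmas 7 and 6 apply.

By Lemma 8(ii), at most $2^{D\ell}$ subsets share one value. Therefore
$$\binom{2^\ell}{n+1}\le2^{c(2\ell+2n+5)+D\ell}.$$
Fix a sufficiently large $n$ with $n+1>2c+D$. The inequality then fails as $\ell\to\infty$. ∎

**Corollary 9** *The language $L_{\rm tab}$ has no expansive MG, and no MG in which every right-hand side begins with a terminal. Every indexed grammar for it has infinitely many derivation trees for some word.*

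**Proof** The first claim follows from Remark 3. In a grammar of the second kind, a derivation of $w$ has at most $|w|$ steps, so the grammar is finitely ambiguous.

For the last claim, we use the usual translation of an indexed grammar with rules $A\to\alpha$, $A\to B_g$ (push) and $A_f\to\beta$ (pop). Introduce non-terminals $A^f(\tilde x)$, with one parameter $x_B$ for each non-terminal $B$, and non-terminals $A^\bot$ without parameters for the empty stack. The three kinds of rules become
$$A^f(\tilde x)\to[B^f(\tilde x)/B]_B\,\alpha,\qquad A^f(\tilde x)\to B^g\big((C^f(\tilde x))_C\big),\qquad A^f(\tilde x)\to[x_B/B]_B\,\beta,$$
where $f=\bot$ is allowed in the first two. This MG simulates leftmost derivations step by step. It would thus be finitely ambiguous if the indexed grammar were. ∎

## 4. Finitely Ambiguous Normal Form for Higher-Order Grammars

This section shows that every language of the higher-order hierarchy (Damm, 1982; Kobele and Salvati, 2015) has a finitely ambiguous grammar somewhere in the hierarchy. We impose no safety condition.

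**Definition 10 (Higher-order grammars)** *Simple types are built from a base type $o$. The order of $o$ is $0$, and that of $\sigma_1\to\cdots\to\sigma_m\to o$ with $m\ge1$ is $1+\max_i\mathit{ord}(\sigma_i)$. Terminals have type $o\to o$, and there is an end marker $\mathtt e:o$.*

*A grammar has finitely many typed non-terminals, including $S:o$, and finitely many rules $F\to M$, where $M$ is a closed $\lambda$-term of the type of $F$. Its order is the greatest order of the type of a subterm of a rule.*

*A derivation of $a_1\cdots a_n$ rewrites $S$ to $a_1(\cdots(a_n\,\mathtt e))$. Each step is a $\beta$-step or a rule application, performed at the head position below the terminals already produced.*

MGs correspond to grammars of order 2. Inner $\lambda$-abstractions are only a convenience. Naming them by new non-terminals with one rule each does not increase the order or change the number of derivations.

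**Theorem 11** *Given a grammar $\mathcal G$ of order $k\ge1$, one can construct a finitely ambiguous grammar of order at most $3k+6$ that generates $\mathcal L(\mathcal G)$.*

Fix $\mathcal G$, with right-hand sides in $\eta$-long $\beta$-normal form and with distinct names for bound variables. Each right-hand side has the shape $\lambda\tilde x.\,h\,M_1\cdots M_m$, where the body has type $o$ and each *argument* $M_i$ again has this shape. We call the right-hand sides and, recursively, their arguments *phrases*. The *scope* of a phrase consists of the variables bound by its own leading $\lambda\tilde x$ or by that of an enclosing phrase. All variables have order less than $k$.

We represent a derivation by the phrases it visits. A *run* assigns phrases $M^0,\dots,M^T$ to *moments* $0,\dots,T$, and a *static parent* $\mathit{sp}(u)<u$ to each moment $u\ge1$. The phrase $M^0$ is a right-hand side for $S$. The next moment depends on the head $h$ of $M^u$.

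- If $h$ is a non-terminal, then $M^{u+1}$ is any right-hand side for $h$, and $\mathit{sp}(u+1)=u$.
- If $h$ is a terminal, then $u$ *outputs* $h$, the phrase $M^{u+1}$ is its argument, and $\mathit{sp}(u+1)=u$.
- If $h$ is a variable, let $b$ be its *binder at $u$*: the first of $u,\mathit{sp}(u),\mathit{sp}^2(u),\dots$ whose phrase has $h$ among its leading variables. If $h$ is the $i$-th of them, then $M^{u+1}$ is the $i$-th argument of $M^{b-1}$, and $\mathit{sp}(u+1)=b-1$. We call $u+1$ a *jump through $h$*. Its *order* is that of $h$.
- If $h=\mathtt e$, then $u=T$. The run ends only in this case.

This is the Krivine machine on $\eta$-long terms (see Salvati and Walukiewicz, 2014): the leading variables of $M^b$ stand for the arguments of $M^{b-1}$, in the environment of moment $b-1$. So the words output by runs are exactly those of $\mathcal L(\mathcal G)$. Note that $M^u$ is either a right-hand side or an argument of $M^{\mathit{sp}(u)}$.

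A grammar can pass a counter along static parents, whereas the length of the output accumulates along time. We interpolate between the two. For $0\le j\le k$ and $u\ge1$, define
$$p_j(u)=\begin{cases}\mathit{sp}(u)&\text{if $u$ is a jump of order less than $j$,}\\u-1&\text{otherwise.}\end{cases}$$
Thus $p_0(u)=u-1$ and $p_k=\mathit{sp}$. Let $P_j(u)=\{u,p_j(u),p_j^2(u),\dots,0\}$.

If $u$ is a jump of order $i$, then the phrase at the binder $b=\mathit{sp}(u)+1$ has order greater than $i$. Hence $b$ is not a jump of order at most $i$, and we have
$$b\in P_k(u-1),\qquad p_j(b)=\mathit{sp}(u)\ \text{ for all }j\le i+1.\tag{2}$$

**Lemma 12** *(i) We have $\mathit{sp}(u)\in P_j(u)$ for all $j$ and all $u\ge1$. Consequently, $P_k(u)\subseteq\cdots\subseteq P_0(u)$.*

*(ii) If $u\ne u'$ are jumps of order $j$ and $u\in P_j(u')$, then $\mathit{sp}(u)\ne\mathit{sp}(u')$.*

**Proof** (i) We use induction on $u$. The claim is trivial unless $u$ is a jump of order at least $j$. In that case $p_j(u)=u-1$. The binder $b$ lies in $P_k(u-1)$, which is included in $P_j(u-1)$ by the induction hypothesis, and $p_j(b)=\mathit{sp}(u)$ by (2). The inclusions follow because $p_{j+1}(u)$ is either $p_j(u)$ or $\mathit{sp}(u)$.

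(ii) Let $U=\{z\mid u\in P_j(z)\}$. We show by induction that every $z\in U\setminus\{u\}$ has $\mathit{sp}(z)\in U$ or $\mathit{sp}(z)<\mathit{sp}(u)$. This suffices, as $\mathit{sp}(u)\notin U$.

If $p_j(z)=\mathit{sp}(z)$, then $\mathit{sp}(z)\in U$. Otherwise $z$ is a jump of order at least $j$, and $z-1\in U$. The binder $b=\mathit{sp}(z)+1$ is reached from $z-1$ by static parents. By the induction hypothesis, either $b\le\mathit{sp}(u)$ or $b\in U$. In the first case, $\mathit{sp}(z)<\mathit{sp}(u)$. In the second, $b\ne u$ because $b$ is not a jump of order $j$, and so $\mathit{sp}(z)=p_j(b)\in U$. ∎

Let $j<k$. For a variable $x$ in the scope of $M^u$, let $\mathit{seg}_j(x,u)$ consist of the elements of $P_{j+1}(u)$ that are not earlier than the binder of $x$ at $u$. If $u$ is a jump through $h$ of order at least $j$, then (2) and Lemma 12(i) give
$$P_{j+1}(u-1)=P_{j+1}(\mathit{sp}(u))\uplus\mathit{seg}_j(h,u-1).\tag{3}$$
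Put $\mathit{pop}_j(u)=\mathit{seg}_j(h,u-1)$ if $u$ is a jump through $h$ of order exactly $j$, and $\mathit{pop}_j(u)=\emptyset$ otherwise.

As $u$ goes through a set $P_j(z)$ in increasing order, $P_{j+1}(u)$ behaves like a stack: each step pops the top segment $\mathit{pop}_j(u)$ and then pushes $u$. So the parent function $p_{j+1}$ makes $P_j(z)$ a tree whose preorder is the order of time.

*This tree is binary.* Indeed, a child of $v$ is either the next element of $P_j(z)$ or a jump of order $j$ with static parent $v$. By Lemma 12(ii), there is at most one child of the second kind.

We now define the certificates. Let $X_0$ be the set of moments that output a terminal, and let $Z_0=\{T\}$. Intuitively, each mark of level $j+1$ must be paid for by a separate mark of level $j$. The payment is either *immediate*, when the marked moment is pushed, or *deferred*, when it is popped.

**Definition 13 (Markings)** *A* marking *of a run consists of sets of moments $I_j,D_j,Z_j$ for $1\le j\le k$. We put $X_j=I_j\cup D_j$. For every $j<k$ and $z\in Z_j$, we require the following.*

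*(M1) $P_j(z)$ meets $Z_{j+1}$.*

*(M2) $P_{j+1}(z)$ does not meet $D_{j+1}$.*

*(M3) For each $u\in P_j(z)$ in increasing order, write $|\mathit{pop}_j(u)\cap D_{j+1}|$ signs $-$, then $+$ if $u\in X_j$, and then $-$ if $u\in I_{j+1}$. In the resulting word, every $-$ is immediately preceded by $+$.*

*The marking* certifies $n$ *if $|X_k\cap(P_k(z)\setminus\{z\})|\ge n$ for every $z\in Z_k$.*

**Example 3** Let $k=1$, with rules $S\to F\,\mathtt e$ and $F\to\lambda x.F(\mathtt a\,x)\mid\lambda x.x$. The run for $\mathtt a^n$ visits the recursive right-hand side at moments $1,\dots,n$, before any output. These moments are later popped one at a time, each after a new output. So $I_1=\emptyset$, $D_1=\{1,\dots,n\}$ and $Z_1=\{n+1\}$ form a marking that certifies $n$. The word in (M3) is $({+}{-})^n$. □

**Lemma 14** *Consider a run with output $w$, and let $g(x)=8^{x+1}$.*

*(i) If a marking of the run certifies $n$, then $n\le|w|$.*

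*(ii) Some marking of the run certifies a number $n$ with $|w|\le g^k(n+1)$, where $g^k$ is the $k$-th iterate of $g$.*

**Proof** (i) Put $z_0=T$, and use (M1) to choose $z_{j+1}\in Z_{j+1}\cap P_j(z_j)$. By (M2), each element of $D_{j+1}\cap P_j(z_j)$ is popped at some moment of $P_j(z_j)$. So each element of $X_{j+1}\cap P_j(z_j)$ contributes a sign $-$ in (M3), and there are at least as many signs $+$. Since $P_{j+1}(z_{j+1})\subseteq P_j(z_j)$, we obtain
$$|X_{j+1}\cap P_{j+1}(z_{j+1})|\le|X_j\cap P_j(z_j)|.$$
The first of these counts, for $j=0$, is $|w|$, and the last is at least $n$.

(ii) We construct the levels in turn, with $Z_j=\{z_j\}$ and $X_j\subseteq P_j(z_j)$, so that $|X_j|<g(|X_{j+1}|)$. The marking then certifies $n=\max(|X_k|-1,0)$, as required. If $X_j=\emptyset$, take $z_{j+1}=z_j$ and $X_{j+1}=\emptyset$.

Otherwise, consider the binary tree on $P_j(z_j)$. The *weight* of a node is the number of elements of $X_j$ in its subtree. Walk down from the root, always to a child of greatest weight, until no child has positive weight. Let $z_{j+1}$ be the last node of the walk; it belongs to $X_j$. A node of the walk is *rich* if it is of at least one of the following kinds.

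(a) It belongs to $X_j$.

(b) It has two children of positive weight, and the walk takes the second.

(c) It has two children of positive weight, and the walk takes the first.

Going up the walk, the weight plus one at most doubles at a rich node, and is unchanged at other nodes. So $|X_j|<2^r$, where $r$ is the number of rich nodes. Some kind contains $s\ge r/3$ nodes, say $v_1<\dots<v_s$. We use this kind only, and leave the unmentioned one of $I_{j+1}$ and $D_{j+1}$ empty.

For (a), let $I_{j+1}=\{v_1,\dots,v_s\}$. Each $-$ then follows the $+$ of the same moment.

For (b), let $I_{j+1}$ consist of the second children $u_i$ of the $v_i$. The first subtree of $v_i$ supplies a $+$ before $u_i$, and after $u_{i-1}$ if $i>1$.

For (c), let $D_{j+1}$ consist of the first children of $v_1,\dots,v_{s-1}$. The second children satisfy $u_s<\dots<u_1$, and the first child of $v_i$ is popped at $u_i$. So (M2) holds, and there is exactly one $-$ at each $u_i$ with $i<s$. The subtree of $u_{i+1}$ supplies a $+$ before that sign and after any previous $-$.

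In all cases (M1)–(M3) hold, $X_{j+1}$ lies on the walk, and $|X_{j+1}|\ge r/3-1$. This gives $|X_j|<g(|X_{j+1}|)$. ∎

Let $L_n$ be the set of outputs of runs that have a marking certifying $n$. We next generate these languages uniformly in $n$.

**Lemma 15** *One can construct a finite set of symbols $A$, including $S$, with types of order at most $k$, and rules for non-terminals $A^n$ $(n\ge0)$, such that $S^n$ generates $L_n$. The finitely many rules for superscript $0$ mention only superscript $0$. The finitely many rules for superscript $n+1$ mention only superscripts $n+1$ and $n$, and are the same for all $n$ up to shifting superscripts.*

**Proof** Suppose that sets $I_j,D_j,Z_j$ have been chosen for a run. The *state* of a moment $u$ records the phrase $M^u$, which of these sets contain $u$, and the following data for each $j<k$:

- whether $P_j(u)$ meets $Z_{j+1}$, and whether $P_{j+1}(u)$ meets $D_{j+1}$;
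- the state reached by a finite automaton for the condition in (M3) on the word of signs for $P_j(u)$;
- the number $\min(2,|\mathit{seg}_j(x,u)\cap D_{j+1}|)$, for each $x$ in the scope of $M^u$.

States range over a finite set $Q$, which includes a dummy state $q_0$ used before moment $0$.

We claim that the state of $u$ is determined by $M^u$, the sets containing $u$, and the states of $u-1$ and $\mathit{sp}(u)$. For the first two items, note that each $p_j(u)$ is one of these two moments. The number of signs caused by $\mathit{pop}_j(u)$ is recorded at $u-1$ up to the threshold $2$, and two such signs already violate (M3).

For the last item, $\mathit{seg}_j(x,u)=\{u\}$ if $x$ is a leading variable of $M^u$. Otherwise, by (3), it is the disjoint union of $\mathit{seg}_j(x,\mathit{sp}(u))$ and $\{u\}$, together with $\mathit{seg}_j(h,u-1)$ if $u$ is a jump through $h$ of order greater than $j$. This proves the claim. The state also determines whether (M1)–(M3) hold for $z=u$ at all levels $j<k$ with $u\in Z_j$. If they do, we call the state *good*.

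We now apply a product construction. Translate types by repeating each argument $|Q|$ times, recursively; this preserves their order. Each variable $x$ is replaced by copies $x^r$ for $r\in Q$, where $x^r$ is the copy to call from a moment in state $r$. For a phrase $M$, let $\tilde y$ list the copies of the variables in its scope, outermost first.

Introduce non-terminals $A^n_{M,p,s}$ with parameters $\tilde y$. Such a non-terminal simulates a moment $u$ with phrase $M$, where $p$ and $s$ are the states of $u-1$ and $\mathit{sp}(u)$. Its rules guess which sets contain $u$, subject to two conditions: the resulting state $q$ is good, and $u\in Z_k$ is allowed only if $n=0$.

For each such guess, put $n'=\max(n-1,0)$ if $u\in X_k$, and $n'=n$ otherwise. Let $h$ be the head of $M$ and $M_1,\dots,M_m$ its arguments. Let $\tilde N$ list the terms $A^{n'}_{M_i,r,q}\,\tilde y$ for $1\le i\le m$ and $r\in Q$. The rules are
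$$
A^n_{M,p,s}\to\lambda\tilde y.
\begin{cases}
\mathtt e&\text{if }h=\mathtt e,\\
h\,(A^{n'}_{M_1,q,q}\,\tilde y)&\text{if $h$ is a terminal},\\
h^q\,\tilde N&\text{if $h$ is a variable},\\
A^{n'}_{M',q,q}\,\tilde N&\text{for each rule $h\to M'$, if $h$ is a non-terminal.}
\end{cases}
$$
Finally, add $S^n\to A^n_{M,q_0,q_0}$ for each rule $S\to M$.

These rules follow the four clauses that define runs. An argument keeps the state and counter of the moment that created it, which is its static parent whenever it is visited. It receives the state of the preceding moment through the choice of the copy $h^q$. Hence the derivations from $S^n$ simulate exactly the marked runs in which the superscript is $0$ at every moment of $Z_k$. The superscript at $u$ is $\max(n-|X_k\cap(P_k(u)\setminus\{u\})|,0)$, so these are the markings that certify $n$. ∎

We write $\exp_0(x)=x$ and $\exp_{i+1}(x)=2^{\exp_i(x)}$.

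**Proof of Theorem 11** *Bounding the recursion.* For $n,c\ge0$, define a grammar $\mathcal H_{n,c}$ with non-terminals $A^{i,d}$, for $i\le n$ and $d\le c$, and with start symbol $S^{n,c}$. The non-terminal $A^{i,0}$ has no rules. The non-terminal $A^{i,d+1}$ has the rules of $A^i$, with each $B^i$ replaced by $B^{i,d}$ and each $B^{i-1}$ by $B^{i-1,c}$. This grammar is not recursive, and $\mathcal L(\mathcal H_{n,c})\subseteq L_n$.

To see how large $c$ must be for a word $w\in L_n$, we use the standard finite model. Interpret $o$ by the lattice of sets of suffixes of $w$, and function types by monotone functions. Interpret $\mathtt e$ by $\{\epsilon\}$. A terminal prepends its letter and discards the results that are not suffixes of $w$. Alternative rules are combined by join, and recursion is interpreted by least fixpoints.

The value of a start symbol is then the set of suffixes of $w$ that it generates. For non-recursive grammars this follows by $\beta$-normalization. It extends to all grammars because each derivation unfolds the recursion only finitely often.

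By induction on types, the lattice for a type of order $j$ has height at most $\exp_j(O(|w|+1))$ and size at most $\exp_{j+1}(O(|w|+1))$. So, given the values for superscript $i-1$, the least fixpoint for superscript $i$ is reached within $\exp_k(C(|w|+1))$ iterations, where $C$ is computable from $\mathcal G$. If $c$ is at least this large, induction on $i$ shows that $A^{i,c}$ has the same value as $A^i$. Hence $w\in\mathcal L(\mathcal H_{n,c})$.

By Lemma 14(ii), every $w\in\mathcal L(\mathcal G)$ lies in some $L_n$ with $|w|\le g^k(n+1)\le\exp_k(O(n+1))$. We can therefore compute $n_0\ge1$ such that, with $c(n)=\exp_{2k+1}(n+n_0)$,
$$\mathcal L(\mathcal G)=\bigcup_{n\ge0}\mathcal L(\mathcal H_{n,c(n)}).\tag{4}$$

*Forming a single grammar.* Let $\sigma_1,\dots,\sigma_r$ be the types of the symbols of Lemma 15. We encode a tuple of terms $N_1,\dots,N_r$ of these types as $\lambda f.f\,N_1\cdots N_r$. Its type is
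$$\tau_0=(\sigma_1\to\cdots\to\sigma_r\to o)\to o,$$
and its $i$-th component is extracted by $\pi_i(X)=\lambda\tilde z.\,X(\lambda y_1\cdots y_r.\,y_i\,\tilde z)$. Put $\tau_{i+1}=\tau_i\to\tau_i$, so that $\tau_i$ has order at most $k+2+i$.

Introduce a non-terminal $\Omega:o$ without rules, and a non-terminal $\mathit{Or}:o\to o\to o$ with the rules $\mathit{Or}\to\lambda xy.x\mid\lambda xy.y$. Using them, combine the rules of each non-terminal of Lemma 15 into a single term. Put $\bot=\lambda f.\Omega$, of type $\tau_0$.

Let $\Phi:\tau_0\to\tau_0\to\tau_0$ map $X$ and $Y$ to the tuple of the combined terms for superscript $n+1$. In these terms, non-terminals with superscript $n$ are replaced by components of $X$, and those with superscript $n+1$ by components of $Y$. By Lemma 15, $\Phi$ does not depend on $n$. Define $\Phi_0:\tau_0\to\tau_0$ in the same way for superscript $0$.

For $\nu,\gamma:\tau_2$, let
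$$\mathit{Run}(\nu,\gamma)=\pi_S\big(\nu\,(\lambda X.\,\gamma\,(\Phi\,X)\,\bot)\,(\gamma\,\Phi_0\,\bot)\big),$$
where $\pi_S$ extracts the component for $S$. Write $\overline m$ for the Church numeral of $m$. Then $\mathit{Run}(\overline n,\overline c)$ is $\beta\eta$-equal to the complete unfolding of $\mathcal H_{n,c}$, and so generates the same language.

Recall that $\overline m\;\overline2$ is $\beta\eta$-equal to $\overline{2^m}$, where $\overline m:\tau_{i+1}$ and $\overline2:\tau_i$ with $i\ge2$. The new grammar has the start symbol $S'$, the rules for $\mathit{Or}$, and the rules
$$
\begin{aligned}
S'&\to\mathit{Gen}\;\overline0\;\overline{n_0},\\
\mathit{Gen}&\to\lambda\nu\kappa.\,\mathit{Gen}\,(\mathit{succ}\,\nu)\,(\mathit{succ}\,\kappa)\ \mid\ \lambda\nu\kappa.\,\mathit{Run}(\nu,\ \kappa\,\underbrace{\overline2\cdots\overline2}_{2k+1}).
\end{aligned}
$$
Here $\mathit{succ}$ is the successor on Church numerals, and $\mathit{Gen}$ has type $\tau_2\to\tau_{2k+3}\to o$. The order of this grammar is at most $3k+6$.

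A derivation applies the first rule for $\mathit{Gen}$ some number $n$ of times, then the second rule, and then derives a word of $\mathcal L(\mathcal H_{n,c(n)})$. By (4), the generated language is $\mathcal L(\mathcal G)$.

If the derived word is $w$, then $w\in L_n$, so $n\le|w|$ by Lemma 14(i). For each $n$, the remaining term is simply typed and contains no non-terminals other than $\mathit{Or}$ and $\Omega$. Its rewriting terminates and branches finitely, so it has finitely many derivations. Hence $w$ has finitely many derivations. ∎

## 5. Conclusions

We have shown that no class of finitely ambiguous MGs, and no class of non-deleting MGs, generates all the indexed languages. In particular, expansive grammars are not a normal form, and an inside-outside algorithm for a class of MGs that covers all indexed languages must allow words with infinitely many derivations. On the other hand, every higher-order language has a finitely ambiguous grammar, at the cost of a linear increase in the order.

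We have not optimized the bound $3k+6$. Theorem 4 shows that MGs themselves do not suffice, but we do not know the least order that suffices for all indexed languages, or whether the order must increase for each $k\ge3$. It would also be useful to know how well finitely ambiguous stochastic MGs can approximate the distributions of unrestricted ones.
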